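# Exactly Balanced Conformal Hyperrectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperrectangular prediction region for a $p$-dimensional response is balanced if its $p$ sides have the same coverage probability. Sampson and Chan (2024) combined finite-sample overall coverage with asymptotic balance, assuming a consistent model and conditional error distributions that agree up to scale. We show that balance can be exact in finite samples, with neither assumption. For exchangeable scores without ties, we construct randomized hyperrectangles whose overall coverage is exactly $1-\alpha$, whose marginal coverages are exactly equal, and whose sides are always bounded and nonempty. For $p=2$, it suffices to peel the calibration sample in directions chosen by a fair coin. For general $p$, we prove that cyclic peeling of $n$ calibration points is balanced to within $2/(n+1)$ in every dimension, and we then cancel the remaining imbalance by a finite sequence of leave-one-out corrections. For $\alpha\le 1/2$ the construction needs a calibration sample of order $p/\alpha$, which is the smallest possible order for thresholds within the range of the data. We also show that randomization cannot in general be dropped.

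## 1 Introduction

Suppose that a regression model for a response in $\mathbb R^p$, $p\ge2$, has been fitted on a training set. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be calibration pairs that are exchangeable with a test pair $(X_{n+1},Y_{n+1})$. A prediction hyperrectangle $\hat C(x)=\prod_j\hat C_j(x)$ has overall and marginal miscoverage rates

$$
\eta_0=\mathbb P\{Y_{n+1}\notin\hat C(X_{n+1})\},\qquad \eta_j=\mathbb P\{Y_{n+1,j}\notin\hat C_j(X_{n+1})\}.
$$

Our goal is a procedure that satisfies

$$
\eta_0=\alpha\qquad\text{and}\qquad \eta_1=\dots=\eta_p \tag{1}
$$

for every data distribution and every fitted model. The second requirement is balance (Beran, 1988).

Either half of (1) is easy to obtain alone. Randomized conformal prediction with a scalar score gives the first. Univariate conformal intervals at a common fixed level give the second. The common level that yields $\eta_0=\alpha$, however, depends on the unknown dependence between the dimensions, and estimating it disturbs each marginal rate differently. One can also satisfy (1) trivially, by spending all of $\alpha$ on a randomly chosen dimension and reporting $\mathbb R$ in the others. We therefore ask in addition for bounded sides, and for a region that approaches the balanced population hyperrectangle as $n$ grows.

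Sampson and Chan (2024) rescale the coordinatewise scores and take their maximum. They prove that $\alpha-1/(n+1)\le\eta_0\le\alpha$, where $n$ is the size of the final calibration fold. They also prove asymptotic balance when the model is consistent and the conditional errors are identically distributed up to scale, which they call the ICED assumption. Fan and Sesia (2025) and Rousseau and Messoudi (2026) estimate the scales without an extra data split. Wen, Ahmad and Schniter (2025) replace rescaling by marginal distribution functions estimated on a tuning sample. This avoids the ICED assumption, and their calibration converges to the balanced population solution as both sample sizes grow.

Rank-based constructions include the max-rank correction of Timans et al. (2025) and the hierarchical rank aggregation of Wei et al. (2026), the latter with exact overall coverage. In parametric models, Beran (1992) reduced the errors in both halves of (1) to order $n^{-2}$. We know of no earlier nontrivial distribution-free procedure that attains (1), and of no distribution-free $O(1/n)$ bound on the imbalance of a tight conformal hyperrectangle.

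We prove both. Our starting point is a peeling rule in the tradition of statistically equivalent blocks (Wald, 1943; Tukey, 1947; Fraser, 1951). Its cyclic version is close to the rules of Timans et al. and Wei et al., and we claim no novelty for its overall coverage. The contribution is the analysis of the marginal rates and the two constructions that make them equal. The second construction borrows the idea of iterated bias correction from the bootstrap literature (Hall and Martin, 1988). Here the iteration ends after finitely many steps with no remainder.

Section 2 describes peeling and Section 3 describes the correction. Validity is treated in Section 4. Section 5 contains the main result, Theorem 2, together with lower bounds and conditional guarantees. Section 6 concludes, and all proofs are in the Appendix.

## 2 Rank Peeling

The training set provides a score $s_j(x,y)$ for each dimension. Any scores may be used. Our running example is

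$$
s_j(x,y)=|y-\hat\mu_j(x)|/\hat w_j(x). \tag{2}
$$

For point regression, $\hat\mu_j$ is the fitted value and $\hat w_j\equiv1$. For quantile regression, $\hat\mu_j$ and $\hat w_j>0$ are the midpoint and width of the fitted interval. All probabilities are conditional on the training set.

Put $S_{ij}=s_j(X_i,Y_{ij})$ and $S_i=(S_{i1},\dots,S_{ip})$. A threshold vector $T$ defines the sides

$$
\hat C_j(x)=\{y:s_j(x,y)\le T_j\}. \tag{3}
$$

We say that $T$ *misses* a vector $z$ in dimension $j$ if $z_j>T_j$. With the scores (2), side $j$ is a bounded nonempty interval whenever $T_j$ is one of $S_{1j},\dots,S_{nj}$.

**Assumption E.** The vectors $S_1,\dots,S_{n+1}$ are exchangeable and, almost surely, have no ties in any coordinate.

All auxiliary random numbers are drawn independently of the data. The *random rounding* of a real number $v$ takes values in $\{\lfloor v\rfloor,\lceil v\rceil\}$ and has mean $v$.

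A *sample* is a finite set of vectors with no ties in any coordinate. Ranks are counted from the largest value. For a sample $B$ of size $m$, let $\operatorname{Top}_j(B,r)$ be the set of members with rank at most $r$ in coordinate $j$. For $a\in\mathbb Z_{\ge0}^p$, define

$$
U_B(a)=\bigcup_{j=1}^p\operatorname{Top}_j(B,a_j),\qquad K_B(a)=|U_B(a)|.
$$

A *schedule* is a sequence $a(0)=0,a(1),a(2),\dots$ in which step $t$ raises one coordinate $j_t$ by one. Each step adds at most one member to $U_B$. Given $1\le k\le m$, let

$$
\tau=\min\{t:K_B(a(t))=k\},
$$

and let $T_j(B)$ be the $a_j(\tau)$-th largest $j$-th coordinate in $B$, with $T_j(B)=\infty$ if $a_j(\tau)=0$. We call this *peeling $k$ points from $B$*. Note that $\tau\ge k$ and $a_j(\tau)\le k$.

We use two schedules.

- The **cyclic schedule with head start** $h\in\mathbb Z_{\ge0}^p$ moves, in a fixed order, to $(1+h_1,\dots,1+h_p)$. This takes $t_0=p+\sum_jh_j$ steps. It then raises coordinates $1,\dots,p,1,\dots,p,\dots$ in turn. We always require $t_0\le k$.
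- The **coin schedule**, for $p=2$ and $k\ge2$, moves to $(\lfloor k/2\rfloor,\lfloor k/2\rfloor)$. Each later step raises a coordinate chosen by an independent fair coin.

> **Algorithm 1: Peeling**
>
> **Input:** $S_1,\dots,S_n$ and $\alpha$ with $p\le\alpha(n+1)\le n$.
>
> 1. Let $k$ be the random rounding of $\alpha(n+1)$.
> 2. Peel $k$ points from $\{S_1,\dots,S_n\}$. Use either the cyclic schedule with $h=0$ or, if $p=2$, the coin schedule.
>
> **Output:** the hyperrectangle (3) with the resulting thresholds.

## 3 Corrected Peeling

The coin schedule will turn out to be exactly balanced. For general $p$, we estimate the imbalance of cyclic peeling without bias and then cancel it.

Let $T(\cdot)$ be a rule that maps samples of size $m$ to thresholds. For a sample $A$ of size $m+1$, its *leave-one-out counts* are

$$
c_0(A)=\#\{z\in A:z\not\le T(A\setminus z)\},\qquad c_j(A)=\#\{z\in A:z_j>T_j(A\setminus z)\}.
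$$

For cyclic peeling with head start $h$, define the *deficits* $e_1,\dots,e_p$ by

$$
c_j(A)=\rho+h_j-e_j,\qquad \rho=\max_{1\le l\le p}\{c_l(A)-h_l\}. \tag{4}
$$

Lemma 9 shows that $e_j\in\{0,1,2\}$, whatever the sample, the dimension and the head start. The deficits of one block of data can therefore be repaid by a head start on a second block that has half the weight. The second block has deficits of its own, which a third block repays, and so on.

To end this sequence, we need a change of thresholds whose effect on every miscoverage rate is known. Given a sample $G$ and a dimension $j$, let $z^+$ and $z^-$ be the members with the largest and the smallest $j$-th coordinate. Delete both. Then peel $p-1$ points from the rest, using the cyclic schedule with no head start on the $p-1$ coordinates other than $j$. This sets the thresholds in those coordinates. Complete them with $z_j^+$ to obtain $T^{j,+}(G)$, or with $z_j^-$ to obtain $T^{j,-}(G)$. Write $c_l^{j,\pm}$, $0\le l\le p$, for the leave-one-out counts of these two rules.

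Below, $\alpha_*=\min(\alpha,1-\alpha)$, and a bar denotes an average over $j=1,\dots,p$.

> **Algorithm 2: Corrected peeling**
>
> **Input:** $S_1,\dots,S_n$, $\alpha\in(0,1)$, and integers $L\ge1$ and $M\ge11p/\alpha_*$ with $(L+1)M\le n+1$.
>
> 1. Put $N_1=n+1-LM$ and $N_2=\dots=N_{L+1}=M$. Split the scores, by index, into blocks $A_1,\dots,A_L$ of sizes $N_1,\dots,N_L$ and a block $G$ of size $M-1$. Put $h^{(1)}=0$.
> 2. For $\ell=1,\dots,L$:
>    - Let $k_\ell$ be the random rounding of $\alpha N_\ell$. Consider the rule that peels $k_\ell$ points cyclically with head start $h^{(\ell)}$.
>    - Apply it to $A_\ell$ without its last member, to obtain $T^{(\ell)}$.
>    - Compute its deficits $e^{(\ell)}$ on $A_\ell$, and put $h^{(\ell+1)}=2e^{(\ell)}$.
> 3. Let $A_0$ consist of the first $M$ members of $A_1$. Put $b_l=p^{-1}\sum_{j=1}^pc_l^{j,+}(A_0)$ for $0\le l\le p$, and
> $$
> q_j=\frac{\alpha M-b_0}{M-1-p}+\frac{p}{M-2}\Big\{2\big(e^{(L)}_j-\bar e^{(L)}\big)-\big(b_j-\bar b\big)\Big\}. \tag{5}
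> $$
> 4. Draw $J$ uniformly from $\{1,\dots,p\}$. Let $T^{(L+1)}$ be $T^{J,-}(G)$ with probability $q_J$, and $T^{J,+}(G)$ otherwise.
> 5. Independently, select $\ell\in\{1,\dots,L+1\}$ with probability $\pi_\ell$ proportional to $2^{-\ell}N_\ell$.
>
> **Output:** the hyperrectangle (3) with thresholds $T^{(\ell)}$.

### 3.1 Remarks

Under either schedule, Algorithm 1 has $a_j(\tau)\ge\lfloor\alpha(n+1)/p\rfloor$. Its output is therefore always contained in the Bonferroni conformal hyperrectangle. Under the cyclic schedule, the ranks of the $p$ thresholds differ by at most one.

The selection probabilities in Algorithm 2 satisfy

$$
1-\pi_1\le M/N_1,\qquad \pi_{L+1}\le2^{-L}M/N_1. \tag{6}
$$

Fix $p$ and $\alpha$, and take $L=1$ and $M=\lceil11p/\alpha_*\rceil$. Then, with probability $1-O(1/n)$, the output is that of cyclic Algorithm 1 applied to all but a constant number of the calibration points.

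The closing thresholds $T^{(L+1)}$ can give a poor region, and the purpose of a larger $L$ is to make them rare. If $L$ and $M$ are of order $n^{1/3}$, they are selected with probability at most $\exp(-cn^{1/3})$ for some $c>0$. Every other possible output is then a peeling hyperrectangle from a growing sample, with threshold ranks that differ by at most five.

Both algorithms run in time polynomial in $n$ and $p$, and neither refits the model.

## 4 Validity of Peeled Hyperrectangles

For i.i.d. data, let $u_0,u_1,\dots,u_p$ denote the overall and marginal miscoverage rates conditional on the calibration data and the auxiliary random numbers. Thus $\eta_j=\mathbb Eu_j$.

**Theorem 1.** *Under Assumption E, Algorithms 1 and 2 are well defined, each threshold $T_j$ is one of $S_{1j},\dots,S_{nj}$, and*

$$
\mathbb P\{Y_{n+1}\in\hat C(X_{n+1})\}=1-\alpha.
$$

*For i.i.d. data, Algorithm 1 has $u_0\sim\mathrm{Beta}(k,n+1-k)$ given $k$. Algorithm 2 has $u_0\sim\mathrm{Beta}(k_\ell,N_\ell-k_\ell)$ given $k_\ell$ and the selection of a stage $\ell\le L$.*

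## 5 Balance

**Definition (Exact balance).** A procedure is *exactly balanced* if $\eta_1=\dots=\eta_p$ under every law that satisfies Assumption E.

The common value may depend on the law. The following theorem is our main result. Together with Theorem 1, it gives (1).

**Theorem 2.**

*(a) For $p=2$, Algorithm 1 with the coin schedule is exactly balanced.*

*(b) For every $p\ge2$, Algorithm 2 is exactly balanced. In particular, (1) is attainable with calibration scores as thresholds whenever $n+1\ge2\lceil11p/\alpha_*\rceil$.*

Without the correction, the imbalance is already of order $1/n$, with a constant that does not depend on $p$.

**Theorem 3.** *Under Assumption E, Algorithm 1 with the cyclic schedule satisfies*

$$
\max_{1\le j,l\le p}|\eta_j-\eta_l|\le\frac2{n+1}.
$$

The next result shows that the sample size condition and the randomization are needed.

**Proposition 4.**

*(a) Suppose that a procedure always has $T_j\le\max_{i\le n}S_{ij}$ for all $j$, and that $\eta_0\le\alpha<1$ under every law satisfying Assumption E. Then $n+1\ge p/\alpha$.*

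*(b) Let $p=2$. Suppose that $T$ is a nonrandomized symmetric function of $S_1,\dots,S_n$, and that $S_i\le T$ always holds for at least one $i\le n$. Then, for some law satisfying Assumption E,*

$$
|\eta_0-\alpha|+|\eta_1-\eta_2|\ge\frac{\operatorname{dist}(\alpha(n+1),2\mathbb Z)}{n+1}.
$$

By (a), the requirement $\alpha(n+1)\ge p$ in Theorems 2(a) and 3 is sharp, and the sample size in Theorem 2(b) has optimal order for $\alpha\le1/2$. When $\alpha(n+1)$ is an odd integer, cyclic peeling is nonrandomized and the bound in (b) equals $1/(n+1)$. No rule of that kind can therefore improve the order in Theorem 3.

Like the usual conformal guarantee, (1) is an average over the calibration data. We next consider the realized region. Put $D=\max_{1\le j,l\le p}|u_j-u_l|$, let $F_j$ be the distribution function of $S_{1j}$, and define

$$
r(m,\delta)=\frac5m+\sqrt{\frac{2\log(2p/\delta)}m},\qquad \gamma(\eta)=\mathbb P\Big[\min_j\{1-F_j(S_{1j})\}<\eta\Big].
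$$

Here $\gamma(\eta)$ is the overall miscoverage of the population hyperrectangle whose sides all have miscoverage $\eta$.

**Theorem 5.** *Suppose that the data are i.i.d. and that each $F_j$ is continuous.*

*(a) For every $\delta\in(0,1)$, Algorithm 2 satisfies*

$$
\mathbb P\{D>r(N_1-1,\delta)\}\le\delta+M/N_1,\qquad \mathbb P\{D>r(M-1,\delta)\}\le\delta+2^{-L}.
$$

*(b) Fix $p$, $\alpha$ and the law of the scores, and let $n\to\infty$, with $LM=o(n)$ in Algorithm 2. For both algorithms, $D$ and $u_0-\alpha$ are $O_P(n^{-1/2})$. If $\gamma(\eta)=\alpha$ has a unique solution $\eta^*$, then $u_j\to\eta^*$ in probability for $j=1,\dots,p$.*

*(c) Suppose that strictly increasing functions $\phi_j$ and distribution functions $H_x$ satisfy*

$$
\sup_t\big|\mathbb P\{\phi_j(S_{1j})\le t\mid X_1=x\}-H_x(t)\big|\le\varepsilon(x)\quad\text{for all }j\text{ and }x.
$$

*Let $u_j(x)$ be the rate $u_j$ conditioned further on $X_{n+1}=x$. Then*

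$$
\int\max_{j,l}|u_j(x)-u_l(x)|\,dP_X(x)\le D+4\int\varepsilon\,dP_X.
$$

The limit in (b) is the population solution of Wen et al. (2025), so exactness is obtained without changing the limiting region.

Part (c) connects our results to the ICED assumption. That assumption says that the variables $\kappa_j\{Y_j-\mu_j(X)\}$ have a common conditional law, for some constants $\kappa_j>0$. The population versions of the scores (2) then have $\varepsilon\equiv0$, with $\phi_j(s)=\kappa_js$ for point regression and $\phi_j(s)=s$ for quantile regression. If the fits are pointwise consistent and the conditional laws are continuous, Pólya's theorem and dominated convergence give $\int\varepsilon\,dP_X\to0$ in probability. In this setting, our regions are also asymptotically balanced given the covariates, in $L^1(P_X)$.

## 6 Conclusion

Exchangeability of untied scores is enough for a bounded prediction hyperrectangle to have exact overall coverage and exact balance at the same time. No relation between the error distributions is needed, and the fitted model may be arbitrary.

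For two responses, the procedure uses the whole calibration sample and needs no correction. For more responses, we mix in rarely selected corrective hyperrectangles, and we have not optimized the constants. In small samples, the uncorrected rule of Theorem 3 may be preferable. We do not know whether (1) is attainable for $p\ge3$ with thresholds that always lie within a bounded number of ranks of the cyclic ones.

## 7 Appendix

The first lemma is the standard reduction from probabilities to counts. The five lemmas after it are deterministic. Lemmas 7–9 hold in any dimension, including dimension one.

**Lemma 6 (Leave-one-out identity).** *Suppose that Assumption E holds. Let $\xi$ be a function of the auxiliary random numbers and of $(S_i)_{i\in I}$, where $I\subseteq\{1,\dots,n\}$. Let $T(\cdot\,;\xi)$ be a rule on samples of size $m$. Let $B$ consist of $m$ calibration vectors, and let $A$ consist of $m+1$ of the vectors $S_1,\dots,S_{n+1}$, in both cases with fixed indices outside $I$. Then the thresholds $T(B;\xi)$ have*

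$$
\eta_j=\frac{\mathbb E\,c_j(A;\xi)}{m+1},\qquad 0\le j\le p.
$$

*Proof.* For each $S_i$ in $A$, the triple $(\xi,A\setminus S_i,S_i)$ has the same law as $(\xi,B,S_{n+1})$. Average over these $m+1$ indices. ∎

We will use the following fact twice. If $T(B)$ is obtained by peeling and $B\cup\{z\}$ is a sample with $z\notin B$, then

$$
z_j>T_j(B)\iff a_j(\tau)\ge1+\#\{v\in B:v_j>z_j\}. \tag{7}
$$

**Lemma 7 (Overall count).** *Fix a schedule and $1\le k\le m$. Let a sample $A$ be the disjoint union of $B$, of size $m$, and a nonempty set $Z$. Then $z\le T(B)$ for all $z\in Z$ if and only if the first $k$ points to enter $U_A(a(t))$ all belong to $B$. In particular, $c_0(A)=k$ for every sample $A$ of size $m+1$.*

*Proof.* Let $t^*$ be the first time at which $U_A(a(t))$ meets $Z$. It is finite, because some coordinate of $a(t)$ is unbounded.

For each $j$, apply (7) to the member of $Z$ with the largest $j$-th coordinate. For that member, $1+\#\{v\in B:v_j>z_j\}$ is its rank in $A$. Hence some member of $Z$ is missed if and only if $t^*\le\tau$, that is, if and only if $K_B(a(t^*-1))<k$.

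Before time $t^*$ we have $U_A=U_B$. The condition therefore says that fewer than $k$ points enter $U_A$ before the first member of $Z$ does. For the last assertion, take $Z=\{z\}$ for each $z\in A$. ∎

Now fix a sample $A$ of size $m+1$ and $1\le k\le m$. Given $a$ and $j$ with $a_j\le m$, the *next point* is the member $z$ of $A$ with rank $a_j+1$ in coordinate $j$. Put

$$
g_j(a)=\mathbb 1\{K_{A\setminus z}(a)<k\},
$$

and put $g_j(a)=0$ if $a_j>m$. Write $\mathbf 1_R$ for the indicator vector of a set $R$ of coordinates, and $\mathbf 1$ for the vector of ones.

**Lemma 8 (Marginal counts).** *For any schedule,*

$$
c_j(A)=\sum_{t:\,j_t=j}g_j(a(t-1)), \tag{8}
$$

*and every term with $t\le k$ equals one. Moreover, for $z\in A$ and $R=\{l:z\in\operatorname{Top}_l(A,a_l)\}$,*

$$
K_{A\setminus z}(a)=\begin{cases}K_A(a),&R=\emptyset,\\ K_A(a+\mathbf 1_R)-1,&R\ne\emptyset.\end{cases} \tag{9}
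$$

*Proof.* Let $z$ have rank $i$ in coordinate $j$ of $A$. By (7), $T(A\setminus z)$ misses $z$ in dimension $j$ exactly when some step $t$ raises $a_j$ to $i$ no later than the stopping time for $A\setminus z$. For that step, $z$ is the next point, and the condition reads $K_{A\setminus z}(a(t-1))<k$. Summing over $z$ gives (8). If $t\le k$, then $K_{A\setminus z}(a(t-1))\le t-1<k$.

For (9), the set $\operatorname{Top}_l(A\setminus z,a_l)$ equals $\operatorname{Top}_l(A,a_l)$ if $l\notin R$, and equals $\operatorname{Top}_l(A,a_l+1)\setminus z$ if $l\in R$. Take the union over $l$. ∎

**Lemma 9 (Bounded deficits).** *For the cyclic schedule with head start $h$ and $t_0\le k\le m$, the numbers $c_j(A)-h_j$, $1\le j\le p$, differ by at most two.*

*Proof.* Let $\sigma$ be the first time at which $K_A(a(t))=k+1$. Then $\sigma>k\ge t_0$. We evaluate the term of (8) at step $t$, writing $z$ for the next point when it exists.

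- If $t\le t_0$, the term is one by Lemma 8.
- If $t>\sigma$, the term is zero. Either there is no next point, or (9) gives $K_{A\setminus z}(a(t-1))\ge K_A(a(t-1))-1\ge k$.
- If $t=\sigma$, then $z\notin U_A(a(t-1))$. By (9), $K_{A\setminus z}(a(t-1))=k$, and the term is zero.
- If $t_0<t\le\sigma-p$, then $a(t-1)+\mathbf 1=a(t+p-1)$ and $t+p-1<\sigma$. The set $U_A(a(t+p-1))$ thus has at most $k$ members. It contains both $z$ and $U_{A\setminus z}(a(t-1))$. So $K_{A\setminus z}(a(t-1))\le k-1$, and the term is one.

With $t_1=\max(t_0,\sigma-p)$, it follows that

$$
a_j(t_1)\le c_j(A)\le a_j(\sigma-1)\le a_j(t_1+p-1).
$$

For $t\ge t_0$, the number $a_j(t)-1-h_j$ is the floor or the ceiling of $(t-t_0)/p$. Put $v=t_1-t_0$. Then every $c_j(A)-1-h_j$ lies between $\lfloor v/p\rfloor$ and $\lceil(v+p-1)/p\rceil\le\lfloor v/p\rfloor+2$. ∎

**Lemma 10 (Symmetry in two dimensions).** *If $p=2$, then $g_1(a)=g_2(a)$ for every $a$.*

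*Proof.* If $K_A(a)>k$, both values are zero by (9) and the definition of $g_j$.

Suppose that $K_A(a)\le k$. Then $a_1,a_2\le k\le m$, so both next points exist. For the next point $z$ in coordinate 1, the set $R$ in (9) is $\emptyset$ or $\{2\}$. It is $\{2\}$ exactly when $z\in U_A(a)$, that is, when $K_A(a_1+1,a_2)=K_A(a)$. Thus

$$
K_{A\setminus z}(a)=\begin{cases}K_A(a_1,a_2+1)-1,&\text{if }K_A(a_1+1,a_2)=K_A(a),\\ K_A(a),&\text{otherwise.}\end{cases}
$$

Both expressions are at most $K_A(a)$, so $g_1(a)=1$ when $K_A(a)<k$. When $K_A(a)=k$, we have $g_1(a)=1$ if and only if

$$
K_A(a_1+1,a_2)=K_A(a_1,a_2+1)=k.
$$

Interchanging the coordinates gives the same conditions for $g_2(a)$. ∎

**Lemma 11 (Closing thresholds).** *Let $A$ be a sample of size $M\ge p+2$. For each $j$, and each $l\notin\{0,j\}$, the counts on $A$ satisfy*

$$
c_0^{j,-}-c_0^{j,+}=M-1-p,\qquad c_j^{j,-}-c_j^{j,+}=M-2,\qquad c_l^{j,-}=c_l^{j,+}. \tag{10}
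$$

*The averages $b_l=p^{-1}\sum_jc_l^{j,+}(A)$ satisfy $0\le b_0\le p+1$, and $|b_l-b_{l'}|\le5$ for $1\le l,l'\le p$.*

*Proof.* Fix $j$. Let $A^\circ$ be $A$ without its two extreme points in coordinate $j$. Let $V(\cdot)$ be the peeling rule used in the other coordinates, and let $c^\circ_l$ be its leave-one-out counts on $A^\circ$. The rules $T^{j,+}$ and $T^{j,-}$ differ only in coordinate $j$, which gives the last identity in (10).

When the top point in coordinate $j$ is left out, both rules miss it in dimension $j$. When the bottom point is left out, neither does. These two points therefore contribute nothing to the differences in (10).

When $z\in A^\circ$ is left out, the extremes are unchanged, so the other thresholds are $V(A^\circ\setminus z)$. In dimension $j$, the point $z$ is missed by $T^{j,-}$ and not by $T^{j,+}$. This gives the second identity in (10), and also $c_j^{j,+}=1$. The overall status of $z$ changes exactly when $V(A^\circ\setminus z)$ does not miss it. By Lemma 7, $c_0^\circ=p-1$, so there are $(M-2)-(p-1)$ such points. This gives the first identity.

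The same description shows that $c_l^{j,+}-c_l^\circ\in\{0,1,2\}$ for every $l\ne j$, including $l=0$. Since $0\le c_l^\circ\le c_0^\circ=p-1$, these counts $c_l^{j,+}$ lie in $[0,p+1]$. In particular, $0\le b_0\le p+1$.

Finally, take distinct $l,l'\ge1$. For $j\notin\{l,l'\}$, Lemma 9 gives $|c_l^\circ-c_{l'}^\circ|\le2$, so $|c_l^{j,+}-c_{l'}^{j,+}|\le4$. Among the remaining terms of $p(b_l-b_{l'})$, the counts $c_l^{l,+}=c_{l'}^{l',+}=1$ cancel, and $|c_l^{l',+}-c_{l'}^{l,+}|\le p+1$. Hence

$$
p\,|b_l-b_{l'}|\le4(p-2)+p+1\le5p. \qquad ∎
$$

### Proof of Theorem 1

*The algorithms are well defined.* In Algorithm 1 we have $p\le k\le n$. In Algorithm 2, $N_\ell\ge M$ gives $11p\le k_\ell\le N_\ell-1$. If all entries of $h^{(\ell)}$ are at most 4, then $t_0\le5p\le k_\ell$. Lemma 9 then applies and shows that all entries of $h^{(\ell+1)}$ are at most 4. By induction this holds at every stage.

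In every use of peeling, the initial part of the schedule is complete by time $k\le\tau$. Thus $1\le a_j(\tau)\le k$, and all thresholds are calibration scores.

By Lemmas 9 and 11, the second term of (5) has absolute value at most $9p/(M-2)\le9p/(M-1-p)$. Since $\alpha M\ge11p$ and $(1-\alpha)M\ge11p$,

$$
0\le\frac{\alpha M-10p-1}{M-1-p}\le q_j\le\frac{\alpha M+9p}{M-1-p}\le1.
$$

*Overall coverage.* For Algorithm 1, Lemmas 6 and 7 give $\eta_0=\mathbb Ek/(n+1)=\alpha$.

For Algorithm 2, write $\eta_j^{(\ell)}$ for the miscoverage rates of $T^{(\ell)}$. For $\ell\le L$, the pair $\xi=(k_\ell,h^{(\ell)})$ depends only on earlier blocks and on auxiliary random numbers. Lemma 6 gives

$$
N_\ell\,\eta_j^{(\ell)}=\mathbb E\,c_j(A_\ell;\xi),\qquad 0\le j\le p. \tag{11}
$$

Hence $\eta_0^{(\ell)}=\mathbb Ek_\ell/N_\ell=\alpha$ by Lemma 7.

For the closing stage, apply Lemma 6 with $B=G$, with $A=G\cup\{S_{n+1}\}$, and with $\xi$ consisting of $J$ and the sign chosen in step 4. The variable $J$ is uniform and independent of the data, and $A$ has the same law as $A_0$. Therefore $\mathbb Ec_l^{J,+}(A)=\mathbb Eb_l$. The event that $J=j$ and the sign is minus has probability $\mathbb Eq_j/p$, and on it the counts increase by the constants in (10). Consequently,

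$$
M\eta_0^{(L+1)}=\mathbb E\big[b_0+(M-1-p)\bar q\big],\qquad M\eta_j^{(L+1)}=\mathbb E\Big[b_j+\frac{M-2}p\,q_j\Big]. \tag{12}
$$

By (5), $\bar q=(\alpha M-b_0)/(M-1-p)$, so $\eta_0^{(L+1)}=\alpha$. Averaging over the stages gives $\eta_0=\alpha$.

*The Beta law.* Condition on the schedule and on $k$, which are independent of the $m$ points being peeled. Let $Z$ consist of $d$ further independent score vectors. The indices of the first $k$ points to enter $U_{B\cup Z}$ form a uniformly distributed $k$-subset of the $m+d$ indices. By Lemma 7,

$$
\mathbb E(1-u_0)^d=\binom mk\Big/\binom{m+d}k=\prod_{i=0}^{d-1}\frac{m+1-k+i}{m+1+i}.
$$

These are the moments of $\mathrm{Beta}(m+1-k,k)$, and moments determine a law on $[0,1]$. ∎

### Proof of Theorem 2

(a) Condition on $k$ and on $A=\{S_1,\dots,S_{n+1}\}$. By Lemma 8, the first $2\lfloor k/2\rfloor$ steps contribute $\lfloor k/2\rfloor$ to each of $c_1(A)$ and $c_2(A)$. By (8) and Lemma 10,

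$$
c_1(A)-c_2(A)=\sum_{t>2\lfloor k/2\rfloor}g_1(a(t-1))\big(\mathbb 1\{j_t=1\}-\mathbb 1\{j_t=2\}\big).
$$

The terms with $t>2n+1$ vanish, because a coordinate of $a(t-1)$ then exceeds $n$. In each remaining term, $j_t$ is a fair coin independent of $a(t-1)$, so the term has mean zero. Lemma 6 gives $\eta_1=\eta_2$.

(b) By (4) and (11), for $\ell\le L$ and $1\le j\le p$,

$$
N_\ell\,\eta_j^{(\ell)}=C_\ell+\mathbb E\big[h_j^{(\ell)}-e_j^{(\ell)}\big],
$$

where $C_\ell$ does not depend on $j$. Substituting (5) into (12) gives

$$
N_{L+1}\,\eta_j^{(L+1)}=C_{L+1}+2\,\mathbb Ee_j^{(L)},\qquad C_{L+1}=\mathbb E\Big[\frac{M-2}p\,\bar q-2\bar e^{(L)}+\bar b\Big].
$$

Let $W=\sum_{\ell=1}^{L+1}2^{-\ell}N_\ell$. Since $\eta_j=\sum_\ell\pi_\ell\eta_j^{(\ell)}$,

$$
W\eta_j=\sum_{\ell=1}^{L+1}2^{-\ell}C_\ell+\mathbb E\Big[\sum_{\ell=1}^L2^{-\ell}\big(h_j^{(\ell)}-e_j^{(\ell)}\big)+2^{-L}e_j^{(L)}\Big].
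$$

We have $h^{(1)}=0$ and $2^{-(\ell+1)}h^{(\ell+1)}=2^{-\ell}e^{(\ell)}$, so the expression in square brackets telescopes to zero. Thus $\eta_j$ does not depend on $j$. For the sample size statement, take $L=1$ and $M=\lceil11p/\alpha_*\rceil$. ∎

### Proof of Theorem 3

Apply Lemma 9 with $h=0$ to $A=\{S_1,\dots,S_{n+1}\}$, and then Lemma 6. ∎

### Proof of Proposition 4

In each part, let $S_1,\dots,S_{n+1}$ be a uniformly random ordering of a fixed sample $A$. Assumption E then holds.

(a) Choose $A$ so that $\min(p,n+1)$ different members are each the largest in some coordinate. Each of them is missed when it is the test point. Hence $\alpha\ge\min(p,n+1)/(n+1)$. Since $\alpha<1$, this gives $n+1\ge p/\alpha$.

(b) Take $A=\{(i,n+2-i):1\le i\le n+1\}$. A test point missed in both dimensions would exceed, in both coordinates, a calibration point $S_i\le T$. No such pair exists in $A$, so $c_0=c_1+c_2$. The counts are fixed integers, and Lemma 6 gives

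$$
(n+1)\big(|\eta_0-\alpha|+|\eta_1-\eta_2|\big)=|c_1+c_2-\alpha(n+1)|+|c_1-c_2|\ge|2c_1-\alpha(n+1)|. \qquad ∎
$$

### Proof of Theorem 5

(a) Consider peeling from $m$ i.i.d. points, with empirical marginal distribution functions $\hat F_j$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(\sup|\hat F_j-F_j|>t)\le2e^{-2mt^2}$ for all $t>0$. We have $\hat F_j(T_j-)=1-a_j(\tau)/m$ and, by continuity, $F_j(T_j-)=1-u_j$. A union bound over $j$ shows that, with probability at least $1-\delta$,

$$
D\le\frac{\max_{j,l}|a_j(\tau)-a_l(\tau)|}m+\sqrt{\frac{2\log(2p/\delta)}m}. \tag{13}
$$

At stages $\ell\le L$ the head starts lie in $[0,4]$, so the ranks differ by at most five. The right side of (13) is then at most $r(N_\ell-1,\delta)\le r(M-1,\delta)$. The stage is selected independently of the data, so both claims follow from (6).

(b) For Algorithm 2, $M/N_1\to0$ and $N_1/n\to1$, so $D=O_P(n^{-1/2})$ by (a). For Algorithm 1, use (13). Under the cyclic schedule the ranks differ by at most one. Under the coin schedule, their difference is at most the maximum modulus of a simple random walk over $2n$ steps, which is $O_P(\sqrt n)$ by Kolmogorov's inequality. The Beta laws in Theorem 1, together with (6), give $u_0-\alpha=O_P(n^{-1/2})$.

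Given $T$, the events $\{S_{n+1,j}>T_j\}$ and $\{1-F_j(S_{n+1,j})<u_j\}$ agree up to a null set. Hence

$$
\gamma\big(\min_{j\ge1}u_j\big)\le u_0\le\gamma\big(\max_{j\ge1}u_j\big).
$$

The function $\gamma$ is nondecreasing, and it is $p$-Lipschitz by a union bound. So $|\gamma(u_j)-\alpha|\le pD+|u_0-\alpha|\to0$ in probability. Continuity of $\gamma$ on $[0,1]$ and uniqueness of $\eta^*$ give $u_j\to\eta^*$ in probability.

(c) Fix $T$ and put $t_j=\phi_j(T_j)$. Then $|1-u_j(x)-H_x(t_j)|\le\varepsilon(x)$. Let $j_+$ and $j_-$ be indices of the largest and the smallest $t_j$. They do not depend on $x$. Since $H_x$ is nondecreasing,

$$
\max_{j,l}|u_j(x)-u_l(x)|\le H_x(t_{j_+})-H_x(t_{j_-})+2\varepsilon(x)\le u_{j_-}(x)-u_{j_+}(x)+4\varepsilon(x).
$$

Integrate with respect to $P_X$ and use $u_{j_-}-u_{j_+}\le D$. ∎
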